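# Exactly $d+1$ Generic Pairs of Frames Determine the Irreducible Representations of Commuting Rotations with Simple Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Commuting rotations of $\mathbb R^d$ act within mutually orthogonal planes, their irreducible representations. Genkin et al. proposed neural networks that learn these planes from long streams of transformed images, without observing the rotation angles. We find the exact number of noiseless pairs of frames that the task requires, for even $d\ge4$. For any sequence of commuting rotations, each with $d$ distinct eigenvalues, and almost every choice of input frames, $d+1$ pairs determine the planes and $d$ pairs do not. No whitening, stationarity or gap in an averaged spectrum is needed. The lower bound is topological: the true solution forces a second one. The upper bound rests on a count of solutions over finite fields. The same threshold holds for a single video with generic first frame and generic angles. For a circle group with distinct positive frequencies, generic frames and generic velocities, the threshold drops to exactly $d/2+1$ if the learner knows that the group is a circle. These results concern identifiability and do not provide an efficient algorithm.

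## 1 Introduction

An animal that learns how images move sees each image before and after a transformation. It is never told which transformation took place. How much experience is needed before the underlying group is determined?

Rao and Ruderman [16] modeled transformations by Lie group generators. Cohen and Welling [5] treated compact commutative groups, whose elements rotate a fixed system of orthogonal planes by varying angles. Genkin, Lipshutz, Golkar, Teşileanu and Chklovskii [9] derived two online networks that learn these planes, one from the average bivector of consecutive frames and one from the covariance of their difference. Their analysis assumes whitened inputs and distinct average sines or cosines of the angles. It concerns the limit of many samples, and their simulations use $10^6$ pairs to learn three planes.

Related work uses other kinds of data. Mixon and Vose [14] give sharp bounds on the number of complete orbits that determine a finite group. Ennes and Tinarrage [7] estimate a representation of a compact Lie group from a point cloud on one orbit. There are also general identifiability theorems, in the tradition of phase retrieval [1], in which each generic sample removes one degree of freedom [6, 10]. That argument, applied to a single plane with its $2d-4$ parameters, shows that $2d-3$ pairs suffice under our assumptions. We know of no better earlier bound.

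Here we show that the exact number is $d+1$, when the frames are generic and each rotation has distinct eigenvalues. For comparison, linear algebra needs $d-1$ pairs to determine one fixed rotation. Letting all $d/2$ angles change unobserved from pair to pair therefore costs only two more pairs.

Counting equations suggests this answer but proves neither half of it. With $d$ pairs there are as many equations as unknowns, and a square system can have a single real solution. We show that a second one exists. With $d+1$ pairs there are more equations than unknowns, but at some wrong candidates nearly all of them are redundant. We show that such candidates are too rare to survive.

## 2 Setup

Let $d=2k$ with $k\ge2$. A *decomposition* is an unordered set $\mathcal P=\{P_1,\dots,P_k\}$ of orthogonal projectors of rank two with sum $I$. Its toroidal group $T(\mathcal P)$ consists of the matrices

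$$A=Q\,\Gamma(\theta)\,Q^\top,\qquad \Gamma(\theta)=\operatorname{blockdiag}(R(\theta_1),\dots,R(\theta_k)).\tag{1}$$

Here $R(\theta_i)$ is the plane rotation by $\theta_i$, and consecutive pairs of columns of $Q\in O(d)$ span the planes of $\mathcal P$. We call $A$ *regular* if it has $d$ distinct complex eigenvalues. Then $\pm1$ are not eigenvalues, and $A$ determines $\mathcal P$. Commuting regular rotations lie in a common $T(\mathcal P)$.

The decompositions form a compact manifold $\mathcal M$ without boundary. It is the quotient of $O(d)$ by changes of basis within the planes and permutations of the planes, so

$$\dim\mathcal M=\binom d2-k=d(k-1).$$

The learner observes pairs $(x_t,y_t)$ with $y_t=A_tx_t$ and $A_t\in T(\mathcal P)$, for $t=1,\dots,n$. A decomposition $\mathcal P'$ *fits* the data if $y_t\in T(\mathcal P')x_t$ for all $t$. Equivalently,

$$\Phi_{t,i}(\mathcal P'):=\|P_i'y_t\|^2-\|P_i'x_t\|^2=u_t^\top P_i'v_t=0\quad\text{for all }t,i,\tag{2}$$

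where $u_t=y_t+x_t$ and $v_t=y_t-x_t$. The data *determine* $\mathcal P$ if no other decomposition fits. Since $\sum_i\Phi_{t,i}=0$, each pair gives $k-1$ equations.

The matrix $v_tu_t^\top$ is the modified bivector of [9]. Equation (2) involves only its symmetric part, which averages to zero in that work.

When $A_t$ is regular, we have

$$v_t=G_tu_t,\qquad G_t:=(A_t-I)(A_t+I)^{-1}.\tag{3}$$

The matrix $G_t$ is skew-symmetric, has distinct eigenvalues and commutes with every $P_i$. The map $x_t\mapsto u_t$ is invertible, so it preserves null sets. Throughout, "almost every" refers to Lebesgue or Haar measure.

## 3 Determining the irreducible representation from data

### 3.1 Arbitrary angles

**Theorem 1.** *Let $A_1,\dots,A_n\in T(\mathcal P)$ be any regular rotations. For almost every $(x_1,\dots,x_n)$, the pairs $(x_t,A_tx_t)$ determine $\mathcal P$ if and only if $n\ge d+1$.*

The rotations may be equal, lie in a one-parameter subgroup, or be chosen by an adversary before the frames are drawn. The frames may have any joint density. Sections 4 and 5 prove the two directions.

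### 3.2 Single videos and circle groups

In a single video, each pair starts where the previous one ended. The frames are then constrained, and we take the angles to be generic.

**Theorem 2.** *Let $x_{t+1}=y_t=A_tx_t$. For almost every $(x_1,A_1,\dots,A_n)\in\mathbb R^d\times T(\mathcal P)^n$, the data determine $\mathcal P$ if and only if $n\ge d+1$.*

Knowing that the motion has a single velocity nearly halves the threshold. Let $H=\{Q\Gamma(s\omega)Q^\top:s\in\mathbb R\}$, with integer frequencies $0<\omega_1<\dots<\omega_k$. A circle subgroup $H'\subset SO(d)$, with any frequencies, *fits* if $y_t\in H'x_t$ for all $t$.

**Theorem 3.** *For almost every $(x_t,A_t)_{t\le n}\in(\mathbb R^d\times H)^n$, the following holds. If $n\ge d/2+1$, then $H$ is the only circle subgroup that fits. If $n\le d/2$, then a circle subgroup with different irreducible planes also fits.*

Both theorems are proved in Appendix C.

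## 4 Lower bound based on parity

### 4.1 The true solution is a simple zero

Use coordinates in which $Q=I$. Tangent vectors to $\mathcal M$ at $\mathcal P$ are skew-symmetric matrices $\Omega$ with zero diagonal $2\times2$ blocks, acting by $P_i\mapsto e^{s\Omega}P_ie^{-s\Omega}$. The Jacobian of (2) is

$$(\mathcal J\Omega)_{t,i}=u_t^\top[\Omega,P_i]v_t=2\big(x_t^\top P_i\Omega x_t-y_t^\top P_i\Omega y_t\big).\tag{4}$$

We regard $\mathcal J$ as a map into the arrays whose sum over $i$ vanishes for each $t$. For $n=d$ it is square.

**Lemma 1.** *If $A_1,\dots,A_d\in T(\mathcal P)$ are regular, then $\mathcal J$ is invertible for almost every $(x_1,\dots,x_d)$.*

The proof is in Appendix A.

### 4.2 A simple zero forces another

**Lemma 2.** *If $\mathcal P$ fits $d$ pairs and $\mathcal J$ is invertible, then another decomposition fits them.*

*Proof.* Let $\mathcal W$ be the vector bundle over $\mathcal M$ whose fiber at $\mathcal P'$ consists of the real functions on the $k$ planes of $\mathcal P'$ with sum zero. A traceless symmetric matrix $S$ gives the section $P'\mapsto\operatorname{Tr}(P'S)$. Thus $d$ such matrices give a section of $\mathcal W^{\oplus d}$, a bundle of rank $d(k-1)=\dim\mathcal M$. The matrices $S_t=y_ty_t^\top-x_tx_t^\top$ give $\Phi$.

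We use a standard fact about a real vector bundle whose rank equals the dimension of its closed base manifold. All smooth sections with only nondegenerate zeros have the same number of zeros modulo two. This number is the top Stiefel–Whitney class evaluated on the base [13].

Consider the section given by

$$S_a=\tfrac12(e_1e_a^\top+e_ae_1^\top)-\frac{\delta_{1a}}{d}I,\qquad a=1,\dots,d,$$

where $e_a$ are the standard basis vectors. We have $\operatorname{Tr}(P'S_a)=(P'e_1)_a-\delta_{1a}/k$. At a zero, every projector $P'$ would satisfy $P'e_1=e_1/k$. This is impossible for $k\ge2$, so the section has no zeros and the parity is even.

If $\mathcal P$ were the only zero of $\Phi$, then $\Phi$ would have exactly one zero, and it would be nondegenerate. This contradicts the parity. ∎

Lemmas 1 and 2 prove the lower bound of Theorem 1 for $n=d$. For $n<d$, append further pairs and use Fubini's theorem.

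## 5 Upper bound based on counting degenerate decompositions

The $k-1$ equations from a pair need not impose $k-1$ conditions on the frame. For example, let $S$ be a reflection. The orthogonal matrix $A_tS$ preserves every plane of some decomposition $\mathcal P'$, and $\mathcal P'\ne\mathcal P$ for a generic mirror. Yet $\mathcal P'$ fits $(x,A_tx)$ for every $x$ in the mirror, a set of codimension one.

We will show that decompositions imposing only $c$ conditions form a family of dimension at most $dc$. The sets in this section are semialgebraic, and we use the usual rules for the dimensions of their images and fibers [3].

### 5.1 The dimension of the solution set

Let $\Pi_i$ be the projector onto coordinates $2i-1$ and $2i$. Define

$$X=\{(C,z_1,\dots,z_d):\ C^\top=-C,\ \ z_s^\top\Pi_iCz_s=0\text{ for all }s\le d,\ i\le k\},$$

where $C$ is a $d\times d$ matrix and each $z_s$ is a $d$-vector.

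**Lemma 3.** *The set of real points of $X$ has dimension at most $d^2+k$.*

This is the main step, and its proof is in Appendix B. The bound equals the number of variables minus $d(k-1)$, so it says that no part of $X$ has excess dimension.

### 5.2 Excluding every wrong decomposition

For a real skew-symmetric $C$, let $c(C)$ be the codimension in $\mathbb R^d$ of

$$Z(C)=\{z:z^\top\Pi_iCz=0\text{ for all }i\}.$$

Let $\mathfrak t$ be the $k$-dimensional space of block-diagonal skew-symmetric matrices. Adding an element of $\mathfrak t$ to $C$ does not change $Z(C)$. Also, $c(C)=0$ exactly when $C$ commutes with every $\Pi_i$, that is, when $C\in\mathfrak t$.

The fiber of $X$ over $C$ is $Z(C)^d$, of dimension $d(d-c(C))$. Lemma 3 therefore gives $\dim\{C:c(C)=c\}\le dc+k$, and so

$$\dim\big(\{C:c(C)=c\}/\mathfrak t\big)\le dc.\tag{5}$$

Next, the map $Q'\mapsto Q'^\top G_tQ'+\mathfrak t$ on $O(d)$ has fibers of dimension at most $k$. This is the finiteness argument from the additive inverse eigenvalue problem [8]. Fix $C$, and let $\Theta\in\mathfrak t$ have blocks $\tau_iR(\pi/2)$. If $C+\Theta$ is conjugate to $G_t$, then

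$$\operatorname{Tr}(C+\Theta)^{2j}=\operatorname{Tr}G_t^{2j},\qquad j=1,\dots,k.$$

The top-degree parts of these equations are $2(-1)^j\sum_i\tau_i^{2j}$. By Newton's identities they have no common nonzero complex root. The system thus has no solutions at infinity, and hence finitely many solutions. For each solution, the possible $Q'$ lie in one coset of the centralizer of $G_t$, which has dimension $k$.

For a decomposition $\mathcal P'$ with basis $Q'$, put $c_t(\mathcal P')=c(Q'^\top G_tQ')$. By (2) and (3), this is the codimension of the set of $u_t$ for which $\mathcal P'$ fits pair $t$. By (5) and the fiber bound, the bases with $c_t=c$ form a set of dimension at most $dc+k$. Each decomposition has a $k$-dimensional set of bases. Hence

$$\dim\{\mathcal P':c_t(\mathcal P')=c\}\le dc.\tag{6}$$

Since $G_t$ has distinct eigenvalues, $c_t(\mathcal P')=0$ only when $\mathcal P'=\mathcal P$.

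Finally, partition the wrong decompositions into finitely many classes according to $(c_1,\dots,c_n)$. Every $c_t$ is at least one. For a given class, the tuples $(\mathcal P',u_1,\dots,u_n)$ in which $\mathcal P'$ fits all the pairs form a set of dimension at most

$$d\min_tc_t+\sum_{t=1}^n(d-c_t)\ \le\ nd-(n-d)\min_tc_t.$$

For $n\ge d+1$ this is less than $nd$, so the projection to $(u_1,\dots,u_n)$ is null. This completes the proof of Theorem 1. ∎

## 6 Examples

**A fixed subspace.** Suppose the transformations rotate $k\ge2$ orthogonal planes in a larger space, are regular on their sum $W$, and fix $W^\perp$. Among all systems of $k$ orthogonal planes with fixed complement, the threshold for generic frames is exactly $2k+1$. Indeed, $A_t-I$ is invertible on $W$, so $2k$ generic differences $y_t-x_t$ span $W$. Every fitting system then lies in $W$, where Theorem 1 applies.

The first simulation of [9] has three planes in $\mathbb R^{10}$, with Gaussian frames and angles. Almost surely, seven pairs determine these planes and six do not. Exact cyclic translations of 15-pixel images by nonzero sub-pixel amounts have $k=7$, so their threshold is 15.

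**No spectral gap.** With white Gaussian frames and independent uniform angles, the average bivector is $0$ and the covariance of differences is $2I$. Neither matrix says anything about the planes. Nevertheless, $d+1$ pairs determine them almost surely.

**Small noise.** In Theorem 1 with $n\ge d+1$, the map $\Phi$ has a unique zero, and its derivative there is injective by Lemma 1. Compactness gives $\|\Phi(\mathcal P')\|\ge\kappa\operatorname{dist}(\mathcal P',\mathcal P)$ for some $\kappa>0$. Perturbing the frames by $\varepsilon\le1$ changes $\Phi$ uniformly by $O(\varepsilon)$. Any global least-squares solution of (2) then has error $O(\varepsilon)$, with a constant that depends on the noiseless data.

## 7 Conclusion

For regular commuting rotations and generic noiseless frames, the irreducible planes become identifiable at exactly $d+1$ pairs. This is the limit on how far the sample requirements of the networks in [9] can be reduced. It is attained without their whitening and gap assumptions.

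We have not given a polynomial-time or local algorithm at the threshold, nor a bound on the conditioning constant $\kappa$. Groups with repeated frequencies, such as rotations of two-dimensional images, have non-unique irreducible planes and are not covered.

## A Proof of Lemma 1

The determinant of $\mathcal J$ is a polynomial in $u_1,\dots,u_d$. It suffices to show that it is not identically zero. Write $u_{t,j}\in\mathbb R^2$ for the component of $u_t$ in plane $j$. By (3), (4) and $G_tP_j=P_jG_t$,

$$(\mathcal J\Omega)_{t,j}=u_t^\top P_j[G_t,\Omega]u_t=\sum_{l\ne j}u_{t,j}^\top[G_t,\Omega]_{jl}\,u_{t,l}.$$

Different diagonal blocks of $G_t$ share no eigenvalue. Hence $\Omega_{jl}\mapsto[G_t,\Omega]_{jl}$ is an invertible map on $2\times2$ matrices.

Assign two of the $d$ samples to each plane. If sample $t$ is assigned to plane $i$, use its equations $j\ne i$, and set $u_{t,i}=a_t$ and $u_{t,j}=\varepsilon b_{t,j}$. Divide these equations by $\varepsilon$ and let $\varepsilon\to0$. They become

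$$b_{t,j}^\top[G_t,\Omega]_{ji}\,a_t=0,\qquad j\ne i.$$

The limiting system splits over the unordered pairs $\{i,j\}$. The four entries of $\Omega_{ij}$ receive four equations, from four different samples. Rank-one matrices span all $2\times2$ matrices. So, as the vectors of one sample vary, its equation ranges over a spanning set of linear functionals of $\Omega_{ij}$.

Each $4\times4$ determinant is therefore a nonzero polynomial in the $a_t$ and $b_{t,j}$, and so is their product. At a point where the product is nonzero, $\mathcal J$ is invertible for all small $\varepsilon\ne0$. ∎

## B Proof of Lemma 3

Let $F$ be a finite field of odd order $q$. Constants in $O(\cdot)$ depend only on $d$. We use two standard facts.

* **(F1)** Let an affine variety over $\overline F$ be defined by polynomials of bounded degree in a bounded number of variables. Its irreducible components of dimension at most $e$ contain $O(q^e)$ points with coordinates in $F$. This follows from the Bézout inequality [11].
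* **(F2)** If a system of integer polynomial equations has $O(q^a)$ solutions over every finite field of odd order $q$, then its complex solution set has dimension at most $a$. The same bound then holds for its real solution set. This follows from the Lang–Weil estimate [12], because reduction preserves dimension modulo all but finitely many primes.

By (F2), it suffices to prove that $|X(F)|=O(q^{d^2+k})$.

A Fourier expansion will reduce this to counting subspaces of $F^d$ on which many diagonal quadratic forms vanish. These are the linear codes with small squares, whose link with quadratic forms appears in [4]. The variety $B$ in Step 3 is a quadratic hull in the sense of [15]. The grouping of terms in Step 1 was suggested by the Siegel–Weil formula, though we use no result about it.

**Step 1: Fourier expansion.** Put $U=[z_1,\dots,z_d]$ and $V=CU$. Write $\alpha_j,\beta_j\in F^d$ for the rows of $U$ and $V$. Let $E$ be the row space of $U$, and let $p=\dim E$. All the $\alpha_j$ and $\beta_j$ lie in $E$. The equations of $X$ and the skew-symmetry of $U^\top CU$ give

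$$\alpha_{2i-1}*\beta_{2i-1}+\alpha_{2i}*\beta_{2i}=0\quad(i\le k),\qquad \sum_{j=1}^d(\alpha_j\otimes\beta_j+\beta_j\otimes\alpha_j)=0,\tag{7}$$

where $*$ is the coordinatewise product. Given $U$ and $V$, there are at most $q^{\binom{d-p}2}$ choices of $C$. Indeed, two choices differ by a skew form on the quotient of $F^d$ by the column space of $U$.

Let $\psi$ be a nontrivial additive character of $F$. For $\alpha_j,\beta_j\in E$, the indicator of (7) is

$$q^{-\binom{p+1}2-kd}\sum_\Lambda\sum_{D_1,\dots,D_k}\ \prod_{i=1}^k\ \prod_{j=2i-1}^{2i}\psi\big((\Lambda+D_i)(\alpha_j,\beta_j)\big).$$

Here $\Lambda$ ranges over the symmetric bilinear forms on $E$. Each $D_i$ ranges over the $q^d$ diagonal matrices and acts as a bilinear form on $E$.

For any symmetric form $M$ on $E$,

$$\sum_{\alpha,\beta\in E}\psi(M(\alpha,\beta))=q^{p+\operatorname{null}M},$$

where $\operatorname{null}M$ is the dimension of the kernel of $M$. Sum the indicator over all $\alpha_j,\beta_j\in E$, multiply by $q^{\binom{d-p}2}$, and sum over $E$. Since

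$$\binom{d-p}2-\binom{p+1}2-kd+dp=-k$$

for every $p$, we obtain

$$|X(F)|\le q^{-k}\sum_{(E,\Lambda)}\Big(\sum_Dq^{2\operatorname{null}(\Lambda+D|_E)}\Big)^k.\tag{8}$$

We must show that the outer sum is $O(q^{d^2+d})$.

**Step 2: counting diagonal shifts.** Say that a subspace $N\subset F^d$ has *type* $(m,e)$ if $\dim N=m$ and the diagonal forms vanishing on $N\times N$ make up a space of dimension $e$. The type of $(E,\Lambda)$ is the type of the kernel of $\Lambda$. Let $\nu_{m,e}(E,\Lambda)$ be the number of $D$ for which $(E,\Lambda+D|_E)$ has type $(m,e)$. We claim that

$$\nu_{m,e}(E,\Lambda)=O(q^e).\tag{9}$$

Consider the set of $D$ with $\operatorname{rank}(\Lambda+D|_E)\le p-m$, defined by minors. At a point of rank exactly $p-m$ with kernel $N$, the linearized equations say that the variation of $D$ vanishes on $N\times N$. This is the usual tangent space of a determinantal variety, seen by taking a Schur complement. A point of type $(m,e)$ therefore lies only on components of dimension at most $e$. Fact (F1) gives (9).

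**Step 3: counting kernels.** Fix a type $(m,e)$ that occurs, and put $r=d-m$. Represent $N$ as the row space of an $m\times d$ matrix with columns $w_1,\dots,w_d$. A diagonal form $D$ restricts to $\sum_sD_{ss}w_sw_s^\top$. Thus the matrices $w_sw_s^\top$ span a space $L$ of dimension $d-e$.

Up to $O(1)$ orderings of the coordinates, we may assume that $w_1,\dots,w_m$ are the standard basis, and that the squares of the first $d-e$ columns form a basis of $L$. In particular $e\le r$. There are at most $q^{m(r-e)}$ choices for $w_{m+1},\dots,w_{d-e}$. Each of the remaining $e$ columns lies in

$$B=\{w\in\overline F^{\,m}:ww^\top\in L\otimes\overline F\}.$$

The space $L$ contains all diagonal $m\times m$ matrices. So the off-diagonal parts of $ww^\top$, for $w\in B$, span at most $r-e$ dimensions. On a component of $B$ of dimension $b'$, some $b'$ coordinates are algebraically independent, and their $\binom{b'}2$ pairwise products are linearly independent. Hence $\dim B\le b$, where $b$ is the largest integer satisfying

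$$0\le b\le m,\qquad\binom b2\le r-e.\tag{10}$$

By (F1), the number of subspaces of type $(m,e)$ is $O(q^{m(r-e)+eb})$. This includes $m=0$, where $e=r=d$ and $b=0$.

A pair $(E,\Lambda)$ with kernel $N$ is determined by a subspace of $F^d/N$, say of dimension $j$, and a symmetric form on it. Since

$$j(r-j)+\binom{j+1}2=\binom{r+1}2-\binom{r-j+1}2,$$

there are $O(q^{\binom{r+1}2})$ such pairs. Shifting by a fixed $D$ permutes the set of all pairs $(E,\Lambda)$. Therefore

$$\sum_{(E,\Lambda)}\nu_{m,e}(E,\Lambda)=O\Big(q^{\,d+\binom{r+1}2+m(r-e)+eb}\Big).\tag{11}$$

**Step 4: comparing exponents.** The inner sum in (8) equals $\sum_{m,e}q^{2m}\nu_{m,e}$, and there are $O(1)$ types. It therefore suffices to bound $q^{dm}\sum_{(E,\Lambda)}\nu_{m,e}^k$ for each type. Apply (9) to $k-1$ factors and (11) to the last. The resulting exponent is

$$dm+(k-1)e+d+\binom{r+1}2+m(r-e)+eb\;=\;d^2+d+e(k-1-m+b)-\binom r2.$$

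Since $2k=m+r$ and $b\le m$, we have $2(k-1-m+b)\le r+b-2$. It remains to check that

$$e(r+b-2)\le r(r-1).$$

This is clear if $e=0$. If $e\ge1$ and $b\le1$, it follows from $e\le r$. If $b\ge2$, then (10) gives $e\le r-b+1$, and

$$(r-b+1)(r+b-2)=r(r-1)-(b-1)(b-2)\le r(r-1).$$

The outer sum in (8) is thus $O(q^{d^2+d})$. Hence $|X(F)|=O(q^{d^2+k})$. ∎

## C Proofs of Theorems 2 and 3

Both upper bounds follow a familiar pattern (see, for example, [10]). We first reduce to countably many candidates, and then exclude the wrong ones with one more pair. In each theorem it suffices to treat the two values of $n$ next to the threshold.

### C.1 Reduction to countably many candidates

Let $\widetilde{\mathcal M}=O(d)/SO(2)^k$. This is the finite cover of $\mathcal M$ in which the planes are ordered and oriented. In each setting below, the data are the image of the parameters (planes, nonzero input frames, angles) under an analytic map $\Psi$ between manifolds of equal dimension. The competing models are described by countably many such maps. All of these maps commute with the action of $O(d)$ on planes and frames.

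*Suppose that the derivative of the true map $\Psi$ is invertible at one point. Then, for every choice of true planes, it is invertible for almost all frames and angles, and almost always only countably many models fit.*

The first assertion follows from analyticity and equivariance. For the second, let $\mathcal B$ be the union of the sets of critical values of the competing maps. It is null by Sard's theorem, and it is $O(d)$-invariant. Over a point outside $\mathcal B$, every fiber is discrete and hence countable. Since $\Psi$ is a local diffeomorphism almost everywhere, $\Psi^{-1}(\mathcal B)$ is null. Its slice over almost every point of $\widetilde{\mathcal M}$ is then null, and by equivariance so is every slice.

The sets of data that admit a wrong model are countable unions of semialgebraic sets. They are therefore measurable, and we may use Fubini's theorem for the last pair.

### C.2 Proof of Theorem 2

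We first give a video with $d$ steps for which $\mathcal J$ is invertible. Start at $e_1\in\mathbb R^2$ in every plane. In the first $k$ steps, rotate the planes one at a time, in order, to $e_2$. In the next $k$ steps, rotate them in order to $(e_1+e_2)/\sqrt2$.

Let $\mathcal J\Omega=0$, and fix $i<j$. Write $z_i$ for the component of the current frame in plane $i$. When plane $i$ moves, equation $j$ of (4) says that $z_i^\top\Omega_{ij}z_j$ is unchanged. When plane $j$ moves, equation $i$ says the same. So this quantity has a constant value $w$ along the video. With $\Omega_{ij}=(o_{ab})$, we get

$$w=o_{11}=o_{21}=o_{22}=\frac{o_{12}+o_{22}}{\sqrt2}=\frac{o_{11}+o_{12}+o_{21}+o_{22}}2.$$

Thus $o_{12}=(\sqrt2-1)w$ and $w=(1+1/\sqrt2)w$, which forces $\Omega_{ij}=0$. By analyticity, $\mathcal J$ is invertible for almost every video with $d$ steps. Lemma 2 gives the lower bound.

For the upper bound, let $\Psi$ send the planes, the first frame and the $dk$ angles to the first $d+1$ frames. Its domain has dimension $d(k-1)+d+dk=d^2$. The manifold of $d+1$ nonzero vectors of equal norm has the same dimension.

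A vector in the kernel of the derivative fixes all frames to first order. Differentiating (2) shows that its component $\Omega$ satisfies $\mathcal J\Omega=0$. At our example this gives $\Omega=0$. The variations of the angles then vanish too, because every plane carries a nonzero component. By C.1, almost surely only countably many decompositions fit the first $d$ pairs.

Fix a wrong one, and choose in it a projector $P'\notin\mathcal P$. The current frame $z$ almost surely has a nonzero component in every true plane. Suppose that $\theta\mapsto\|P'\Gamma(\theta)z\|^2$ were constant. Changing the signs of components shows that the off-diagonal blocks of $P'$ vanish. Rotating one component shows that its diagonal blocks are scalar. Then $P'\in\mathcal P$, a contradiction.

This analytic function is therefore nonconstant, and it equals $\|P'z\|^2$ only on a null set of angles. Pair $d+1$ almost surely excludes all the wrong candidates. ∎

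### C.3 Proof of Theorem 3

For $\omega'\in\mathbb R^k$, define

$$\Psi_{\omega'}\big(Q',(x_t,s_t)_{t\le k}\big)=\big(x_t,\ Q'\Gamma(s_t\omega')Q'^\top x_t\big)_{t\le k},\qquad Q'\in\widetilde{\mathcal M}.$$

The target consists of $k$ pairs of nonzero vectors, with equal norms within each pair. Domain and target both have dimension $d(k-1)+k(d+1)=k(2d-1)$. Every circle subgroup of $SO(d)$ arises from some $Q'$ and some nonzero $\omega'\in\mathbb Z^k$.

*The derivative.* Take $Q=I$, and let $x_t$ be a unit vector in plane $t$. Let $K$ be the derivative of $\Gamma(s\omega)$ at $s=0$. A vector in the kernel of the derivative of $\Psi_\omega$ does not move any $x_t$, and it satisfies

$$(A_t^\top\Omega A_t-\Omega)x_t+\dot s_tKx_t=0.$$

The first term is orthogonal to plane $t$, and the second lies in it. Hence both vanish, and $\dot s_t=0$. By skew-symmetry, block $(i,j)$ of $A_t^\top\Omega A_t-\Omega$ is singular for both $t=i$ and $t=j$.

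Identify each plane with $\mathbb C$, and write $\Omega_{ij}z=\lambda z+\mu\bar z$. A map of this form is singular exactly when its two coefficients have equal modulus. Thus

$$|\lambda|^2\sin^2\frac{(\omega_i-\omega_j)s}2=|\mu|^2\sin^2\frac{(\omega_i+\omega_j)s}2\qquad\text{for }s=s_i\text{ and }s=s_j.$$

The two squared sines are linearly independent analytic functions, because $0<|\omega_i-\omega_j|<\omega_i+\omega_j$. For almost every $(s_1,\dots,s_k)$, these equations force $\lambda=\mu=0$ in every block. The derivative is then invertible, and C.1 applies.

*Upper bound.* Almost surely, only countably many circles fit the first $k$ pairs. Fix one of them, $H'\ne H$. The intersection $H\cap H'$ is finite. For $A\in H\setminus H'$, the frames $x$ with $Ax\in H'x$ form the set

$$\bigcup_{A'\in H'}\ker(A-A').$$

The fixed space of a nonidentity element of $SO(d)$ has dimension at most $d-2$. This semialgebraic set therefore has dimension at most $d-1$. So pair $k+1$ almost surely excludes every wrong candidate.

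*Lower bound.* Almost surely, the derivative of $\Psi_\omega$ is invertible at the true parameters, $s_1\ne0$, and $x_1$ has a nonzero component in every plane. By the implicit function theorem, for every $\omega'$ near $\omega$ the same $k$ pairs equal $\Psi_{\omega'}(Q',(x_t,s_t'))$ for nearby parameters.

Choose $\omega'$ rational and not proportional to $\omega$. It generates a circle subgroup with distinct positive frequencies, and this circle fits the data. Suppose its planes were those of $H$. For $\omega'$ close enough to $\omega$, we would then have $Q'=Q$ in the finite cover $\widetilde{\mathcal M}$. The first pair would give $s_1'\omega'=s_1\omega$ modulo $2\pi$, and by closeness this equality would be exact. That contradicts the choice of $\omega'$. ∎
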